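# Size Limits of Linear and Conic Reformulations for Appointment Scheduling with Random No-shows

Claude

*Autonomous unpublished manuscript*

We study the distributionally robust scheduling model of Jiang, Shen, and Zhang. In it, $n$ appointments arrive in a fixed order, attendance and durations are known through their means and support, and the support excludes $K$ no-shows in a row. Their linear programs (LPs) have $O(n^3)$ inequalities for $K=2$ and $O(n^2)$ for arbitrary no-shows. We ask how small a program can be if it must return the worst-case expected cost of every schedule.

When the means enter only as objective coefficients, as in their LPs, the best worst-case size is $\Theta(n^2)$ for each fixed $K$, and arbitrary no-shows require size $\Omega(n^2/\log n)$. When the program may be tailored to one instance, the two supports separate. For $K=2$, an explicit instance with unit costs still requires size $\Omega(n^2/\log n)$. For arbitrary no-shows, we construct an exact LP of size $O(n\log^2 n\log^2 L)$, where $L$ bounds the integer cost rates and a common denominator of the normalized means. This LP requires zero idleness cost after any appointment whose attendance and duration are both uncertain. The lower bounds use no complexity assumption. They also hold for second-order cone programs, and for semidefinite programs measured by their number of matrix entries.

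*Key words:* appointment scheduling; no-shows; distributionally robust optimization; extended formulations; lower bounds; merging networks

## 1. Introduction

An operator assigns arrival times to $n$ appointments that visit one server in a given order. Some appointees stay away and service times vary, which creates waiting, idleness, and overtime. Jiang, Shen, and Zhang (2017), henceforth JSZ, study a distributionally robust (DR) version of this problem. They minimize the largest expected cost over all distributions with given means, assuming that $K$ successive appointees never all stay away.

Their main results are LP reformulations at the two ends of the range of $K$. For $K=2$, a convex hull description leads to an LP with $O(n^3)$ inequalities. For $K=n+1$, where no-shows are arbitrary, their LP has $O(n^2)$ inequalities.

In this paper, we bound how far these sizes can be reduced by any choice of auxiliary variables. We call a formulation *reusable* if the means appear only as objective coefficients, as in both LPs of JSZ. We call it *tailored* if it may depend on the instance in any way. In both cases it must return the worst-case expected cost of each schedule. Table 1 collects the results.

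**Table 1.** Smallest formulation size, in the worst case over instances

| Support | JSZ | Reusable | Tailored |
|---|---|---|---|
| $K=2$ | $O(n^3)$ | $\Theta(n^2)$ | $\Omega(n^2/\log n)$, $O(n^2)$ |
| fixed $K\ge3$ | cutting planes | $\Theta(n^2)$ | $\Omega(n^2/\log n)$, $O(n^2)$ |
| $K=n+1$ | $O(n^2)$ | $\Omega(n^2/\log n)$, $O(n^2)$ | $\Omega(n)$, $O(n\log^2n\log^2L)$† |

† Under the conditions of Theorem 3 on idleness costs and data precision.

### 1.1. Literature Review

Kong et al. (2013) treat DR appointment scheduling with cross moments. Mak et al. (2015) use marginal moments and obtain an LP of quadratic size when means and supports are given. JSZ add no-shows, and Jiang, Ryu, and Xu (2019) derive polynomial-size LPs for Wasserstein ambiguity. For supermodular costs, a worst-case distribution can often be written down in advance; see Long et al. (2024) and, for appointment scheduling, van Eekelen et al. (2025). Under arbitrary no-shows, this approach gives $O(n)$ scenarios and again a quadratic LP. We know of no earlier superlinear size lower bound for the models of Mak et al. or JSZ, and of no subquadratic exact formulation of their cost functions.

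Lower bounds from the zero pattern of a slack matrix go back to Yannakakis (1991) and are developed by Fiorini et al. (2013). Gouveia et al. (2013) treat conic lifts. Our measure of a cone by its chains of faces comes from Saunderson (2020), who builds on Fawzi (2019) and Averkov (2019). Tiwary et al. (2019) prove lower bounds for makespan polytopes. Even for polytopes with compact formulations, the right exponent can be hard to find. For stable sets of bipartite graphs, for example, Aprile et al. (2017) obtain $\Omega(n\log n)$ and $O(n^2/\log n)$.

Our upper bounds use three known tools. The first is the passage from dynamic programs to LPs (Martin et al. 1990). The second is the transportation relaxation of scheduling with release dates (Dyer and Wolsey 1990, Goemans 1996). The third is the relaxed comparator network of Goemans (2015), generalized by Kaibel and Pashkovich (2011).

### 1.2. Contributions of the Paper

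1. For reusable formulations, the cubic LP of JSZ can be reduced by a factor of order $n$ and no more. Their quadratic LP can be reduced by at most a factor of order $\log n$ (Proposition 1 and Theorem 1).
2. For each fixed $K$, we give one instance on which every formulation has size $\Omega(n^2/\log n)$ (Theorem 2). For LPs, the bound tolerates an additive error of $n^{-7}$. The proof rests on a counting argument along a random path in a binary tree (Lemma 3).
3. For arbitrary no-shows, we build an exact tailored LP of nearly linear size, assuming polynomially bounded precision and a condition on idleness costs (Theorem 3). The instance of Theorem 2 meets both assumptions. On this class of data, excluding consecutive no-shows therefore raises the optimal size from $n^{1+o(1)}$ to $n^{2-o(1)}$.

### 1.3. Structure of the Paper

Section 2 defines the model and the size of a formulation. Section 3 derives two combinatorial bounds, and Section 4 applies them to scheduling. Section 5 gives the nearly linear LP, and Section 6 concludes. Proofs appear in the e-companion (EC).

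**Notation:** We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. For a binary string $p$, its length is $|p|$, and $p1$ is $p$ followed by a one. A string counts as a prefix of itself. Implied constants are absolute.

## 2. Formulations of the DR Model and Their Size

### 2.1. Costs, Supports, and Ambiguity Set

A schedule is a vector of time allowances in $X=\{x\in\mathbb R^n_+:\sum_i x_i=T\}$, where $T>0$. Appointment $i$ has attendance indicator $q_i\in\{0,1\}$ and duration $s_i$. The waiting times $w_1,\dots,w_n$ and the overtime $w_{n+1}$ satisfy

$$w_1=0,\qquad w_{i+1}=(w_i+q_is_i-x_i)^+ .\tag{1}$$

The idle time after appointment $i$ is $w_{i+1}-w_i-q_is_i+x_i$. Waiting, idleness, and overtime have nonnegative cost rates $c^{\rm w}_i$, $c^{\rm u}_i$, and $c^{\rm o}$. Put

$$d_i=c^{\rm w}_{i+1}+c^{\rm u}_i-c^{\rm u}_{i+1}\quad(i<n),\qquad d_n=c^{\rm o}+c^{\rm u}_n,\qquad C_j=\sum_{i<j}d_i .$$

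Like JSZ, we assume $d_i\ge0$. The total cost is

$$Q(x,q,s)=\sum_{i=1}^n d_iw_{i+1}+\sum_{i=1}^n c^{\rm u}_i(x_i-q_is_i).\tag{2}$$

Let $Y=\{y\in\mathbb R^n_+:y_i\le y_{i+1}+d_i\ \forall i\}$, with $y_{n+1}=0$. LP duality gives

$$\sum_{i=1}^n d_iw_{i+1}=\max_{y\in Y}\ \sum_{i=1}^n(q_is_i-x_i)y_i.\tag{3}$$

Durations lie in $D_s=\prod_i[s_i^{\rm L},s_i^{\rm U}]\subseteq\mathbb R^n_+$. For $2\le K\le n+1$, attendance lies in the set $D_q^{(K)}$ of binary vectors without $K$ consecutive zeros. Means $(\mu,\nu)$ are *admissible* if $\mu\in D_s$ and $\nu\in\operatorname{conv}D_q^{(K)}$. The worst-case expected cost is

$$V_K(x;\mu,\nu)=\sup\left\{\mathbb E\,Q(x,q,s):\ (q,s)\in D_q^{(K)}\times D_s\text{ a.s.},\ \mathbb Es=\mu,\ \mathbb Eq=\nu\right\}.$$

### 2.2. Tailored and Reusable Formulations

A *conic region* is a set

$$\mathcal R=\{\omega\in E:\ \zeta_r(\omega)\in\mathcal C_r,\ r\in[M]\},$$

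where $E$ is an affine space, each $\zeta_r$ is an affine map, and each $\mathcal C_r$ is a closed convex cone. All dimensions are finite. Let $\ell(\mathcal C)$ be the largest number of strict inclusions in a chain of nonempty faces of $\mathcal C$. The *size* of the region is $\sum_r\ell(\mathcal C_r)^2$.

The size of an LP is thus its number of inequalities, including sign constraints. A second-order cone constraint of any dimension contributes at most $4$. A $k\times k$ semidefinite constraint contributes $k^2$. Variables and equations are free.

**Definition 1.** Let $\mathcal R$ be a conic region whose points have a component $x\in X$.

(i) It is a *tailored formulation* of an instance if, for every $x\in X$,
$$V_K(x;\mu,\nu)=\min\{\theta:(x,\theta,\xi)\in\mathcal R\}.$$

(ii) It is a *reusable formulation* for given costs, supports, and $T$ if, for every $x\in X$ and all admissible $(\mu,\nu)$,
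$$V_K(x;\mu,\nu)=\min\{\theta+\mu^{\mathsf T}\rho+\nu^{\mathsf T}\gamma:(x,\theta,\rho,\gamma,\xi)\in\mathcal R\}.$$

A reusable formulation yields a tailored one of the same size. Correctness at every $x$ is what allows a formulation to serve in DR constraints as well as in the objective. Without such a requirement, a tailored program could simply store an optimal schedule.

A routine dynamic program supplies the benchmark for our lower bounds.

**Proposition 1.** *For all data, there is a reusable LP of size $O(Kn^2)$.*

The proof is in EC.1.

## 3. Lower Bounds from Zero Patterns

Let $\sigma$ be a nonnegative matrix with rows $A$ and columns $B$. A *face representation* of $\sigma$ consists of closed convex cones $\mathcal C_r$, nonempty faces $\Phi_r(A)$ of $\mathcal C_r$, and points $\zeta_r(B)\in\mathcal C_r$ such that

$$\sigma(A,B)=0\iff \zeta_r(B)\in\Phi_r(A)\ \text{ for all }r.$$

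Its size is $\sum_r\ell(\mathcal C_r)^2$. The next lemma is a form of the standard link between lifts and slack matrices.

**Lemma 1.** *Let $\varphi_A$ be affine functions that are nonnegative on a conic region $\mathcal R$, and let $\omega^B\in\mathcal R$. If every row of the matrix $[\varphi_A(\omega^B)]$ contains a zero, then the matrix has a face representation with the cones of $\mathcal R$.*

We use two patterns. Fix integers $m,N\ge1$, and let $j$ and $t$ range over $\{0,\dots,N\}$.

**Definition 2.** A *comb matrix* is a nonnegative matrix with rows $(g,j)$ and columns $(e,t)$, where $g,e\in[m]$, such that:

- (C1) if $g\ne e$ and $j\le t$, the entry is zero;
- (C2) if $g=e$, the entry is zero exactly when $j\ge t$.

**Definition 3.** A *tree matrix* is a nonnegative matrix with rows $(p,j)$ and columns $(z,e,t)$. Here $p$ is a binary string with $1\le|p|\le m$, and $z\in\{0,1\}^m$ and $e\in[m]$ satisfy $z_e=0$. We require:

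- (T1) if $p$ is a prefix of $z$ and $j\le t$, the entry is zero;
- (T2) if $p=(z_1,\dots,z_{e-1},1)$, the entry is zero exactly when $j\ge t$.

In both patterns, every row and every column contains a zero. For a row of a tree matrix, use (T1) if $p$ ends in zero and (T2) if it ends in one.

**Lemma 2.** *Every face representation of a comb matrix has size at least $mN$.*

For LPs, this is a fooling-set argument. Our proofs for arbitrary no-shows and for fixed means need the following bound instead.

**Lemma 3.** *Every face representation of a tree matrix has size at least $mN/(10\ln 2N)$.*

To see the idea, regard a uniformly random $z$ as a path in a binary tree. One cone can account for the positive entries in (T2) only if its faces shrink at branches that the path declines. Each branch is taken with probability one half, and faces can shrink only $\ell$ times along the path. It follows that one cone accounts for $O(\ell^2\log N)$ of the $mN/2$ relevant entries on average. EC.2 contains the proofs of Lemmas 1–3.

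## 4. Lower Bounds for the DR Expectation Model

This section uses *unit costs*, meaning $c^{\rm w}_i=c^{\rm o}=1$ and $c^{\rm u}_i=0$ for all $i$. The proofs are in EC.3.

### 4.1. Reusable Formulations

**Theorem 1.** *Take unit costs, $s_i^{\rm L}=s_i^{\rm U}=1$ for all $i$, and $T=n$.*

*(i) If $n\ge2K+2$, every reusable formulation has size $\Omega(n^2/K)$.*

*(ii) For every $K\in\{2,\dots,n+1\}$, every reusable formulation has size $\Omega(n^2/\log n)$.*

In both constructions, a row describes a busy period that begins in the first half of the session and ends at a later appointment indexed by $j$. A column describes a schedule together with dual prices for attendance.

**Remark 1.** Part (ii) also applies to the mean-support model of Mak et al. (2015), which has no no-shows. Since $Q$ is convex in the durations, full attendance with durations in $[0,1]$ of mean $\nu$ has worst-case cost $V_{n+1}(x;\mathbf 1,\nu)$.

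### 4.2. Tailored Formulations

A tailored formulation need not contain dual prices. We therefore build an instance in which time allowances play their role.

Let $n\ge2K+6$, $m=\lfloor n/(2K+6)\rfloor$, $S=n+1$, and $T=nS$. Costs are unit and durations are deterministic. The session opens with $m$ copies of the following block of $K+3$ appointments.

| Position in block | $1$ | $2$ | $3,\dots,K$ | $K+1$ | $K+2$ | $K+3$ |
|---|---|---|---|---|---|---|
| Attendance mean | $1/2$ | $1$ | $0$ | $1/2$ | $1/2$ | $1$ |
| Duration | $S$ | $S$ | $S$ | $S$ | $S+1$ | $S$ |

For $K=2$, positions $3,\dots,K$ are absent. All later appointments have attendance mean $1$ and duration $S$. Call this instance $\mathcal I(n,K)$.

The support forces exactly one of positions $K+1$ and $K+2$ to attend. Switching from the former to the latter adds one unit of work. When position 1 attends, the allowance of position $K+1$ acts as the price of that unit, and the schedule can set this price anywhere in $[0,n]$.

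**Theorem 2.** *Let $n\ge 2K+6$.*

*(i) Every tailored formulation of $\mathcal I(n,K)$ has size $\Omega\big(n^2/(K\log n)\big)$.*

*(ii) For $n>32$, the same bound holds for every LP that satisfies Definition 1(i) up to an additive error of $n^{-7}$ at each $x\in X$.*

**Remark 2.** For LPs, the bound does not depend on degenerate data. Widen each duration interval by $\varepsilon$ on both sides. Replace $\nu$ by $(1-\varepsilon)\nu+\varepsilon\nu^\circ$, with $\nu^\circ$ interior to $\operatorname{conv}D_q^{(K)}$. The cost $Q$ is Lipschitz in $(x,s)$, and $V_K$ is continuous in $\nu$ as the value of a finite LP. Hence the worst-case cost converges uniformly on $X$ as $\varepsilon\to0$. For small $\varepsilon>0$, part (ii) applies to every exact LP for the perturbed instance, whose means are interior.

## 5. A Nearly Linear LP Reformulation for Arbitrary No-shows

We now show that, on a class of data containing $\mathcal I(n,2)$, tailoring saves a factor of almost $n$ once the run restriction is dropped. The proofs are in EC.4.

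**Assumption 1.** For each $i$, at least one of the following holds: $c^{\rm u}_i=0$, $s_i^{\rm L}=s_i^{\rm U}$, or $\nu_i=1$.

This covers waiting and overtime costs under both kinds of uncertainty, and all three costs under either kind alone. It ensures that $\mathbb E[c_i^{\rm u}q_is_i]=c_i^{\rm u}\nu_i\mu_i$ for every feasible distribution.

Let $\beta_i=(\mu_i-s_i^{\rm L})/(s_i^{\rm U}-s_i^{\rm L})$, with $\beta_i=0$ if the denominator vanishes. Split appointment $i$ into two *parcels* $\kappa$ with release index $i(\kappa)=i$. Their sizes $h_\kappa$ and probabilities $\pi_\kappa$ are

$$(h_\kappa,\pi_\kappa)=(s_i^{\rm L},\ \nu_i)\qquad\text{and}\qquad(h_\kappa,\pi_\kappa)=\big(s_i^{\rm U}-s_i^{\rm L},\ \min\{\nu_i,\beta_i\}\big).$$

For $i(\kappa)\le l\le n+1$, let $f_{\kappa l}$ be the amount of parcel $\kappa$ served in slot $l$. Slot $n+1$ represents overtime.

**Proposition 2.** *Under Assumption 1, $V_{n+1}(x;\mu,\nu)$ equals $\sum_ic_i^{\rm u}(x_i-\nu_i\mu_i)$ plus*

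$$\min_{f\ge0}\left\{\sum_{\kappa,l}\pi_\kappa\big(C_l-C_{i(\kappa)}\big)f_{\kappa l}:\ \sum_lf_{\kappa l}=h_\kappa\ \ \forall\kappa,\quad\sum_\kappa f_{\kappa l}\le x_l\ \ \forall l\in[n]\right\}.\tag{4}$$

Problem (4) still has quadratic size. We divide its arcs into complete bipartite pieces, each with the product cost $\pi_\kappa C_l$. The optimal cost of a piece is a weighted sum of positive parts of differences between two sorted lists. Merging networks represent such sums compactly.

**Lemma 4.** *On the domain $U_1\le\dots\le U_a$ and $W_1\le\dots\le W_b$, the epigraph of*
$$H(U,W)=\sum_{k=1}^a\sum_{l=1}^b(U_k-W_l)^+$$
*is the projection of a polyhedron with $O((a+b)\log(a+b))$ inequalities.*

**Theorem 3.** *Let $K=n+1$ and suppose that Assumption 1 holds. Let $L\ge2$ be an integer such that all $d_i$, $L\nu_i$, and $L\beta_i$ are integers in $[0,L]$. Then the instance has an exact tailored LP of size $O(n\log^2n\log^2L)$.*

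For $n\ge2$, every tailored formulation has size at least $n$ (see EC.2.2). Theorem 3 is therefore optimal up to logarithmic factors when $L$ is polynomial in $n$. Its constraints depend on the means, and Theorem 1(ii) shows that a reusable formulation cannot achieve this size.

## 6. Conclusions

For reusable formulations, the optimal size is quadratic at $K=2$ and within a logarithmic factor of quadratic at $K=n+1$. Tailoring to an instance saves at most a logarithmic factor in the worst case at $K=2$. At $K=n+1$, it saves a factor of almost $n$ under the conditions of Theorem 3.

These results concern formulation size. They do not bound running times, and we do not claim that the nearly linear LP is faster on small sessions. It remains open whether the logarithmic gaps in Theorems 1(ii) and 2 can be closed, and what the optimal tailored size is when $K$ grows with $n$. We also do not know whether Theorem 3 holds without Assumption 1 or without its dependence on $L$.

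## References

Aprile M, Faenza Y, Fiorini S, Huynh T, Macchia M (2017) Extension complexity of stable set polytopes of bipartite graphs. arXiv:1702.08741.

Averkov G (2019) Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM Journal on Applied Algebra and Geometry* 3(1):128–151.

Batcher KE (1968) Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 307–314.

Dyer ME, Wolsey LA (1990) Formulating the single machine sequencing problem with release dates as a mixed integer program. *Discrete Applied Mathematics* 26:255–270.

Fawzi H (2019) On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming* 175:109–118.

Fiorini S, Kaibel V, Pashkovich K, Theis DO (2013) Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics* 313(1):67–83.

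Goemans MX (1996) A supermodular relaxation for scheduling with release dates. *Integer Programming and Combinatorial Optimization*, 288–300.

Goemans MX (2015) Smallest compact formulation for the permutahedron. *Mathematical Programming* 153:5–11.

Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38(2):248–264.

Jiang R, Ryu M, Xu G (2019) Data-driven distributionally robust appointment scheduling over Wasserstein balls. arXiv:1907.03219.

Jiang R, Shen S, Zhang Y (2017) Integer programming approaches for appointment scheduling with random no-shows and service durations. *Operations Research* 65(6):1638–1656.

Kaibel V, Pashkovich K (2011) Constructing extended formulations from reflection relations. *Integer Programming and Combinatorial Optimization*; arXiv:1011.3597.

Kong Q, Lee CY, Teo CP, Zheng Z (2013) Scheduling arrivals to a stochastic service delivery system using copositive cones. *Operations Research* 61(3):711–726.

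Long DZ, Qi J, Zhang A (2024) Supermodularity in two-stage distributionally robust optimization. *Management Science* 70(3):1394–1409.

Mak HY, Rong Y, Zhang J (2015) Appointment scheduling with limited distributional information. *Management Science* 61(2):316–334.

Martin RK, Rardin RL, Campbell BA (1990) Polyhedral characterization of discrete dynamic programming. *Operations Research* 38(1):127–138.

Saunderson J (2020) Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization* 30(1):1033–1047.

Tiwary HR, Verdugo V, Wiese A (2019) On the extension complexity of scheduling. arXiv:1902.10271.

van Eekelen WJEC, den Hertog D, van Leeuwaarden JSH (2025) Distributionally robust appointment scheduling that can deal with independent service times. *Production and Operations Management* 34(6):1458–1476.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43(3):441–466.

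---

# E-Companion: Proofs

## EC.1. Proof of Proposition 1

Since $Q$ is convex in $s$, we may restrict $s$ to the vertices of $D_s$ without changing $V_K$. For admissible means, the supremum is then a feasible and bounded finite LP. Its dual minimizes $\theta+\mu^{\mathsf T}\rho+\nu^{\mathsf T}\gamma$ subject to

$$\theta\ge\max_{q,s}\{Q(x,q,s)-\rho^{\mathsf T}s-\gamma^{\mathsf T}q\}.\tag{EC.1}$$

Build an acyclic network with nodes $(i,j,r)$ for $0\le i\le n$, $i\le j\le n+1$, and $0\le r<K$. The index $r$ counts the current run of no-shows. Include the following arcs whenever both ends exist.

- An arc of length zero joins $(i,j,r)$ to $(i,j+1,r)$.
- For each $q_i\in\{0,1\}$ and $s_i\in\{s_i^{\rm L},s_i^{\rm U}\}$, an arc joins $(i-1,j,r)$ to $(i,j,(r+1)(1-q_i))$. Its length is
$$(q_is_i-x_i)(C_j-C_i-c_i^{\rm u})-\rho_is_i-\gamma_iq_i.$$

Paths from $(0,0,0)$ to the nodes $(n,n+1,r)$ correspond to choices of $q\in D_q^{(K)}$, a vertex $s$, and a nondecreasing sequence $j(i)\ge i$. Each such sequence gives a point $y_i=C_{j(i)}-C_i$ of $Y$. Every vertex of $Y$ arises in this way, because at a vertex each $y_i$ equals $0$ or $y_{i+1}+d_i$.

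By (2) and (3), the right side of (EC.1) is the length of a longest path. Node potentials express (EC.1) with one linear inequality per arc and per terminal node. There are $O(Kn^2)$ of these, and none involves the means. ∎

## EC.2. Proofs for the Zero Patterns

Every nonempty face of a closed convex cone contains the origin. Intersections of nonempty faces are therefore nonempty faces.

### EC.2.1. Proof of Lemma 1

Fix $A$. Choose $\omega^\circ$ in the relative interior of the nonempty convex set $\mathcal R_A=\{\omega\in\mathcal R:\varphi_A(\omega)=0\}$. Let $\Phi_r(A)$ be the face of $\mathcal C_r$ that has $\zeta_r(\omega^\circ)$ in its relative interior. For $\omega\in\mathcal R$, put $\omega_\varepsilon=\omega^\circ+\varepsilon(\omega^\circ-\omega)$.

If $\omega\in\mathcal R_A$, then $\omega_\varepsilon\in\mathcal R_A$ for small $\varepsilon>0$. Since $\omega^\circ$ is a proper convex combination of $\omega$ and $\omega_\varepsilon$, we get $\zeta_r(\omega)\in\Phi_r(A)$ for all $r$.

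Conversely, suppose $\zeta_r(\omega)\in\Phi_r(A)$ for all $r$. Then $\omega_\varepsilon\in\mathcal R$ for small $\varepsilon>0$. Thus $0\le\varphi_A(\omega_\varepsilon)=-\varepsilon\varphi_A(\omega)$, and $\omega\in\mathcal R_A$. Taking $\zeta_r(B)=\zeta_r(\omega^B)$ completes the proof. ∎

### EC.2.2. Proof of Lemma 2

Suppose that points $\zeta_1,\dots,\zeta_k$ and nonempty faces $\Phi_1,\dots,\Phi_k$ of one cone $\mathcal C$ satisfy

$$\zeta_a\notin\Phi_a,\qquad\zeta_a\in\Phi_b\quad\text{for all }b<a.\tag{EC.2}$$

Then $\mathcal C\supsetneq\Phi_1\supsetneq\Phi_1\cap\Phi_2\supsetneq\cdots$, so $k\le\ell:=\ell(\mathcal C)$.

Say that a cone *detects* a column $(e,t)$ with $t\ge1$ if $\zeta(e,t)\notin\Phi(e,t-1)$. By (C2), each of these $mN$ columns is detected by some cone.

Fix a cone. For fixed $e$, list the detected columns by decreasing $t$. By (C2) they satisfy (EC.2), so there are at most $\ell$ of them. Next, select one detected column for every $e$ that has one, and list these by nondecreasing $t$. By (C1) they also satisfy (EC.2), so at most $\ell$ values of $e$ occur. The cone thus detects at most $\ell^2$ columns. Summing over cones gives the claim. ∎

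Observation (EC.2) also gives the bound stated after Theorem 3. Apply Lemma 1 to the functions $x_i$ and to points of $\mathcal R$ above the $n$ vertices of $X$. The resulting matrix is diagonal, and one cone accounts for at most $\ell$ of its $n$ positive entries.

### EC.2.3. Proof of Lemma 3

Write $z_{<e}=(z_1,\dots,z_{e-1})$. Say that a cone *detects* a column $(z,e,t)$ with $t\ge1$ if

$$\zeta(z,e,t)\notin\Phi(z_{<e}1,\ t-1).$$

By (T2), every such column is detected by some cone. For uniformly random $z$, the expected number of these columns with first entry $z$ is $mN/2$. It suffices to show that one cone $\mathcal C$ detects at most $5\ell^2\ln2N$ of them in expectation, where $\ell=\ell(\mathcal C)$. A cone with $\ell=0$ detects nothing, so assume $\ell\ge1$.

For a string $p$ and $u\in[N]$, define the face

$$F(p,u)=\bigcap\{\Phi(p',j):\ p'\text{ a nonempty prefix of }p,\ j\le u\}.$$

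For the empty string, this is $\mathcal C$. Let $\operatorname{dep}(F)\in[0,\ell]$ be the largest number of strict inclusions in a chain of faces from $F$ up to $\mathcal C$. Passing to a strictly smaller nonempty face raises the depth by at least one. Put

$$\Delta_e(u)=\operatorname{dep}F(z_{<e}1,u)-\operatorname{dep}F(z_{<e},u)\in[0,\ell],$$

$$\Sigma_0(u)=\sum_{e:\,z_e=0}\Delta_e(u),\qquad\Sigma_1(u)=\sum_{e:\,z_e=1}\Delta_e(u).$$

The quantity $\Delta_e(u)$ depends only on $z_{<e}$. Depth is nondecreasing along the prefixes of $z$, and $\Sigma_1(u)$ is a sum of some of its increments. Hence $\Sigma_1(u)\le\ell$.

**Step 1: For fixed $z$, the cone detects at most $(\ell+1)\max_u\Sigma_0(u)$ columns.** The faces $F(z,t)$ are nested in $t$. Grouping the values $t\in[N]$ by this face gives at most $\ell+1$ groups.

Fix a group with largest element $u$. Fix $e$ with $z_e=0$, and set $p=z_{<e}$. Let $t_1>\dots>t_k$ be the values in the group for which $(z,e,t_a)$ is detected. Define

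$$F_0=F(p,u),\qquad F_a=F_{a-1}\cap\Phi(p1,t_a-1).$$

By (T1),
$$\zeta(z,e,t_a)\in F(z,t_a)=F(z,u)\subseteq F_0.$$
For $b<a$ we have $t_b-1\ge t_a$, so (T2) places this point in $\Phi(p1,t_b-1)$. The point therefore lies in $F_{a-1}$. By detection, it does not lie in $F_a$. Consequently,

$$F(p,u)=F_0\supsetneq\dots\supsetneq F_k\supseteq F(p1,u),$$

which gives $k\le\Delta_e(u)$. Summing over $e$ and over the groups proves the claim.

**Step 2: $\mathbb E\max_u\Sigma_0(u)\le\ell\log_{3/2}(2N)$.** Fix $u$ and reveal the bits of $z$ in order. At step $e$, put $\alpha=\Delta_e(u)/\ell\in[0,1]$. Multiply a running product, initially one, by $(3/2)^\alpha$ if $z_e=0$ and by $(1/2)^\alpha$ if $z_e=1$.

The exponent $\alpha$ is known before $z_e$ is revealed. By concavity of $v\mapsto v^\alpha$, each factor has conditional mean at most one. Hence

$$\mathbb E\left[(3/2)^{\Sigma_0(u)/\ell}\,(1/2)^{\Sigma_1(u)/\ell}\right]\le1.$$

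Since $\Sigma_1(u)\le\ell$, we obtain $\mathbb E(3/2)^{\Sigma_0(u)/\ell}\le2$. Jensen's inequality then gives

$$(3/2)^{\mathbb E\max_u\Sigma_0(u)/\ell}\le\sum_{u=1}^N\mathbb E(3/2)^{\Sigma_0(u)/\ell}\le2N.$$

Together, the two steps bound the expected number of detected columns by $\ell(\ell+1)\log_{3/2}(2N)\le5\ell^2\ln2N$. ∎

## EC.3. Proofs for the DR Expectation Model

Throughout, costs are unit and $s=\mu$ is deterministic. Write

$$G(x,q,y)=\sum_i(q_is_i-x_i)y_i,$$

so that $Q(x,q,s)=\max_{y\in Y}G(x,q,y)$. Every $y\in Y$ satisfies

$$0\le y_i\le n,\qquad y_i-y_k\le k-i\quad(i<k).\tag{EC.3}$$

Each construction specifies an index $n_0\le n/2+1$. We set $N=n-1-n_0$, so that $N\ge n/2-2$.

### EC.3.1. Two Auxiliary Lemmas

Fix positions $i_m<\dots<i_1<n_0$. For a column $B=(z,e,t)$ as in Definition 3, define prices

$$\tau_g=\begin{cases}0&\text{if }z_g=1,\\ n_0+t-i_e&\text{if }g=e,\\ n&\text{otherwise.}\end{cases}$$

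For $b\in\{0,1\}^m$ and $y\in Y$, put

$$\psi_B(b,y)=\sum_{g=1}^m\big[(b_g-z_g)y_{i_g}-\tau_gb_g\big]-y_{n_0+t}.$$

For a row $A=(p,j)$, let $b^A$ be $p$ padded with zeros. Define $y^A\in Y$ by $y^A_i=(n_0+j-i)^+$ for $i\ge i_{|p|}$, and $y^A_i=0$ otherwise. Note that $y^A_n=0$.

**Lemma EC.1.** *We have $\psi_B\le0$ on $\{0,1\}^m\times Y$. Moreover, $\sigma^*(A,B)=-\psi_B(b^A,y^A)$ is a tree matrix with integer entries at most $n^2$.*

*Proof.* For $g\ne e$, the summand is $(b_g-1)y_{i_g}$ or $b_g(y_{i_g}-n)$, and both are nonpositive. The remaining part is $b_e(y_{i_e}-\tau_e)-y_{n_0+t}$, which is nonpositive by (EC.3). Each of the $m+1$ terms of $\psi_B$ is at least $-n$, so $\sigma^*\le n^2$.

Now evaluate at $(b^A,y^A)$. Summands with $g>|p|$ vanish. So do those with $g\le|p|$ and $p_g=z_g$, because $\tau_gz_g=0$. If $p$ is a prefix of $z$, we get $\sigma^*=(j-t)^+$. If $p=z_{<e}1$, summand $e$ equals $j-t$, so $\sigma^*=(j-t)^+-(j-t)=(t-j)^+$. This proves (T1) and (T2). ∎

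**Lemma EC.2.** *Let $D'$ be the set of binary points in a face of $\operatorname{conv}D_q^{(K)}$. For each column $B$, let $x^B\in X$, and let $\lambda_B$ be an affine function with $G(x^B,q,y)\le\lambda_B(q)$ on $D'\times Y$. For each row $A$, let $(q^A,y^A)\in D'\times Y$, where $q^A$ does not depend on the index $j$ of the row. Suppose that*

$$\sigma(A,B)=\lambda_B(q^A)-G(x^B,q^A,y^A)$$

*is a comb matrix or a tree matrix. Then every reusable formulation obeys the bound of Lemma 2 or Lemma 3, respectively.*

*Proof.* On a reusable formulation $\mathcal R$, define

$$\varphi_A=\theta+s^{\mathsf T}\rho+(q^A)^{\mathsf T}\gamma-G(x,q^A,y^A).$$

This affine function is at least $V_K(x;s,q^A)-Q(x,q^A,s)\ge0$.

Fix $B$. Let $\mathcal A$ be the nonempty set of rows with $\sigma(A,B)=0$, and let $\nu^B$ be the average of $q^A$ over $\mathcal A$. Every feasible distribution with mean $\nu^B$ is supported on $D'$. Hence $V_K(x^B;s,\nu^B)\le\lambda_B(\nu^B)$.

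Let $\omega^B\in\mathcal R$ attain the minimum in Definition 1(ii) for $(x^B,s,\nu^B)$. The average of $\varphi_A(\omega^B)$ over $\mathcal A$ equals $V_K(x^B;s,\nu^B)-\lambda_B(\nu^B)\le0$. Therefore $\varphi_A(\omega^B)=0$ for all $A\in\mathcal A$.

For fixed $B$, the difference $\varphi_A(\omega^B)-\sigma(A,B)$ depends on $A$ only through $q^A$. The rows in (C2) or (T2) share one vector $q^A$, and the row with $j=N$ belongs to $\mathcal A$. The difference thus vanishes on all these rows. So $[\varphi_A(\omega^B)]$ is again a comb or tree matrix, and Lemma 1 applies. ∎

### EC.3.2. Proof of Theorem 1

**Part (i).** Let $m=\lfloor n/(2K+2)\rfloor$ and $n_0=(K+1)m+1$. In this part only, put $i_g=(K+1)g-1$ for $g\in[m]$. Define $D'$ by three conditions:

- the $K-2$ appointments just before each $i_g-1$ are absent;
- $q_{i_g-1}+q_{i_g}=1$ for each $g$;
- all other appointments attend.

All such vectors lie in $D_q^{(K)}$. They are the binary points of a face, obtained by making variable bounds and window inequalities $\sum_{k=i}^{i+K-1}q_k\ge1$ tight.

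For $B=(e,t)$, give the always-absent appointments allowance zero. Set $(x_{i_g-1},x_{i_g})=(0,1)$ for $g\ne e$, and $(1,0)$ for $g=e$. Set $x_{n_0+t}=2$, and $x_i=1$ for all other $i<n$. These allowances total at most $n-1$, so the remainder $x_n$ is at least $1$. For $q\in D'$,

$$G(x^B,q,y)=\sum_{g\ne e}q_{i_g-1}(y_{i_g-1}-y_{i_g})+q_{i_e}(y_{i_e}-y_{i_e-1})-y_{n_0+t}+(1-x_n)y_n.$$

By (EC.3), this is at most

$$\lambda_B(q)=\sum_{g\ne e}q_{i_g-1}+(n_0+t-i_e)q_{i_e}.$$

For $A=(g,j)$, let $q^A\in D'$ have $q_{i_g}=1$, and $q_{i_k-1}=1$ for all $k\ne g$. Set $y^A_i=(n_0+j-i)^+$ for $i\ge i_g$, set $y^A_{i_k-1}=1$ for $k<g$, and let the other entries be zero. Then $y^A\in Y$, $y^A_n=0$, and $y^A_{i_k-1}-y^A_{i_k}=1$ for all $k\ne g$.

Substitution gives $\sigma(A,B)=(j-t)^+$ for $g\ne e$, and $\sigma(A,B)=(t-j)^+$ for $g=e$. This is a comb matrix. Lemma EC.2 gives size at least $mN=\Omega(n^2/K)$.

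**Part (ii).** Let $m=\lfloor n/4\rfloor$, $n_0=2m+1$, and $i_g=2(m-g)+1$. Let $D'$ consist of the vectors in which every appointment other than $i_1,\dots,i_m$ attends. These are the binary points of a face for every $K\ge2$.

For $B=(z,e,t)$, set $x_{i_g}=z_g$, $x_{n_0+t}=2$, and $x_i=1$ for all other $i<n$. Since $z_e=0$, the remainder $x_n$ is at least $1$. Put $b_g=q_{i_g}$ and $\lambda_B(q)=\sum_g\tau_gb_g$. On $D'\times Y$,

$$G(x^B,q,y)-\lambda_B(q)=\psi_B(b,y)+(1-x_n)y_n\le0.$$

For row $A$, use the attendance $b^A$ and the vector $y^A$ of Lemma EC.1. Then $\sigma=\sigma^*$. Lemma EC.2 gives size at least $mN/(10\ln2N)=\Omega(n^2/\log n)$. ∎

### EC.3.3. Proof of Theorem 2

Number the blocks from last to first. Block $g$ starts at $\alpha_g=(K+3)(m-g)+1$, and its appointment of duration $S+1$ is $i_g=\alpha_g+K+1$. Let $n_0=(K+3)m+1$. We use the notation of Lemma EC.1 and write $V(x)$ for the worst-case cost of the instance.

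**Step 1: Scenarios.** The $K$ appointments $\alpha_g+2,\dots,i_g$ always include an attendee, and their attendance means sum to one. Hence $q_{i_g-1}+q_{i_g}=1$ almost surely.

Every feasible distribution is therefore supported on scenarios $q(a,b)$ with $a,b\in\{0,1\}^m$, where

$$q_{\alpha_g}=a_g,\qquad q_{i_g-1}=1-b_g,\qquad q_{i_g}=b_g,$$

and all other coordinates equal their means. Each $q(a,b)$ has runs of at most $K-1$ zeros, so it lies in $D_q^{(K)}$.

**Step 2: Schedules and upper bounds.** For $B=(z,e,t)$, define $x^B$ by

$$x_{\alpha_g}=0,\qquad x_{i_g-1}=\tau_g,\qquad x_{i_g}=2S+z_g-\tau_g,\qquad x_{n_0+t}=S+1.$$

Appointments with attendance mean zero get allowance zero, and all other $i<n$ get $S$. Since $0\le\tau_g\le S-1$, these allowances are nonnegative. They total at most $(n-1)S$, so the remainder $x_n$ is at least $S$. We have

$$G(x^B,q(a,b),y)=\sum_g\Gamma_g-y_{n_0+t}+(S-x_n)y_n,$$

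where, omitting the subscript $g$,

$$\Gamma=Sa\,y_\alpha+(S-Sb-\tau)\,y_{i-1}+\big((S+1)b-2S-z+\tau\big)\,y_i .$$

Put $\lambda=(K+1)Sa+(S-\tau)(1-b)$. We claim that every $y\in Y$ satisfies

$$\Gamma-\lambda\le(ab-z)\,y_i-\tau ab.\tag{EC.4}$$

There are three cases.

- If $a=1$, use $y_\alpha\le y_{i-1}+K$. The coefficient of $y_{i-1}$ becomes $2S-Sb-\tau>0$, so we may next use $y_{i-1}\le y_i+1$. This gives
$$\Gamma\le(K+2)S-Sb-\tau+(b-z)y_i=\lambda-\tau b+(b-z)y_i.$$
Equality holds when both inequalities used are tight.
- If $a=b=0$, then $y_{i-1}\le y_i+1$ gives $\Gamma-\lambda\le-(S+z)y_i\le-zy_i$.
- If $a=0$ and $b=1$, then $\Gamma-\lambda=-\tau y_{i-1}+(1-S+\tau-z)y_i\le-zy_i$.

Let $\lambda_B(q)$ be the sum of the terms $\lambda$ over all blocks. It is affine in $q$. By (EC.4) and Lemma EC.1,

$$G(x^B,q(a,b),y)-\lambda_B(q(a,b))\le\psi_B\big((a_gb_g)_{g},\,y\big)\le0.$$

Maximizing over $y$ and taking expectations yields $V(x^B)\le\lambda_B(\nu)$.

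**Step 3: Affine lower bounds.** For $A=(p,j)$, let

$$q'=q(\mathbf 1,b^A),\qquad q''=q(\mathbf 0,\mathbf 1-b^A).$$

Their average is $\nu$. Define two vectors in $Y$, with all unspecified entries equal to zero:

- $y'_i=(n_0+j-i)^+$ for $i\ge\alpha_{|p|}$, and $y'_i=i_g-i$ for $g>|p|$ and $\alpha_g\le i\le i_g$;
- $y''_{i_g-1}=b^A_g$ for every $g$.

The uniform distribution on $\{q',q''\}$ is feasible. Hence the affine function

$$\Lambda_A(x)=\tfrac12G(x,q',y')+\tfrac12G(x,q'',y'')$$

satisfies $\Lambda_A\le V$ on $X$.

At $(q',y')$, inequality (EC.4) is tight in every block. Also, $y'$ agrees with $y^A$ at each $i_g$ and at every index from $n_0$ onward. Thus

$$G(x^B,q',y')=\lambda_B(q')-\sigma^*(A,B).$$

Direct substitution gives $G(x^B,q'',y'')=\sum_g(S-\tau_g)b^A_g=\lambda_B(q'')$. Therefore

$$\Lambda_A(x^B)=\lambda_B(\nu)-\tfrac12\sigma^*(A,B).$$

Each column of $\sigma^*$ contains a zero, so Step 2 implies $V(x^B)=\lambda_B(\nu)$. We conclude that

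$$V(x^B)-\Lambda_A(x^B)=\tfrac12\sigma^*(A,B).\tag{EC.5}$$

**Step 4: Part (i).** On a tailored formulation, $\varphi_A=\theta-\Lambda_A(x)$ is nonnegative. Let $\omega^B$ attain the minimum at $x^B$. By (EC.5), $[\varphi_A(\omega^B)]$ is a tree matrix. Lemmas 1 and 3 give size at least $mN/(10\ln2N)=\Omega(n^2/(K\log n))$.

**Step 5: Part (ii).** Let $\eta=n^{-7}$, and let the LP have inequalities $\zeta_r\ge0$ for $r\in[M]$. We may assume $M\le n^2$. The function $\varphi_A=\theta+\eta-\Lambda_A(x)$ is nonnegative on the feasible region. With $\zeta_0\equiv1$, Farkas' lemma gives multipliers $v_r(A)\ge0$ such that

$$\varphi_A=\sum_{r=0}^Mv_r(A)\zeta_r$$

on that region. At a minimizer $\omega^B$ for $x^B$, (EC.5) gives

$$\tfrac12\sigma^*(A,B)\le\varphi_A(\omega^B)\le\tfrac12\sigma^*(A,B)+2\eta\le n^2.$$

Discard every $r$ with $v_r\equiv0$. Rescale the other terms so that $\max_Av_r(A)=1$, which forces $\zeta_r(\omega^B)\le n^2$. Put $\delta=1/(4n^2)$. We claim that

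$$\sigma^*(A,B)>0\iff v_r(A)\ge\delta/n^2\ \text{ and }\ \zeta_r(\omega^B)\ge\delta\ \text{ for some }r.$$

If $\sigma^*(A,B)>0$, then $\varphi_A(\omega^B)\ge1/2$. One of its at most $2n^2$ terms is at least $\delta$, and that term meets both thresholds. Conversely, a term that meets both thresholds is at least $1/(16n^6)$. This exceeds $2\eta$ for $n>32$, so $\sigma^*(A,B)>0$.

The claim gives a face representation of $\sigma^*$ with at most $M+1$ copies of $\mathbb R_+$. Use the face $\{0\}$ when the first threshold is met and $\mathbb R_+$ otherwise. Use the point $1$ when the second threshold is met and $0$ otherwise. Lemma 3 yields $M+1\ge mN/(10\ln2N)$. ∎

## EC.4. Proofs for Arbitrary No-shows

### EC.4.1. Proof of Proposition 2

By (2) and Assumption 1, it suffices to show that (4) equals $\sup\mathbb E\sum_kd_kw_{k+1}$.

For a realization $(q,s)$, give the two parcels of appointment $i$ the weights

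$$\chi_\kappa=q_i\qquad\text{and}\qquad\chi_\kappa=q_i\,\frac{s_i-s_i^{\rm L}}{s_i^{\rm U}-s_i^{\rm L}},$$

taking the second to be zero if its denominator vanishes. Then $0\le\chi_\kappa\le1$ and $\sum_{i(\kappa)=i}h_\kappa\chi_\kappa=q_is_i$. Every feasible distribution satisfies $\mathbb E\chi_\kappa\le\pi_\kappa$.

For $f$ feasible in (4), define

$$\bar w_{k+1}=\sum_{\kappa:\,i(\kappa)\le k}\chi_\kappa\sum_{l>k}f_{\kappa l}\ \ge0,\qquad k=0,\dots,n.$$

Then $\bar w_1=0$ and

$$\bar w_{k+1}=\bar w_k+q_ks_k-\sum_\kappa\chi_\kappa f_{\kappa k}\ \ge\ \bar w_k+q_ks_k-x_k.$$

By (1) and induction, $w\le\bar w$. Consequently,

$$\mathbb E\sum_kd_kw_{k+1}\le\sum_{\kappa,l}\mathbb E[\chi_\kappa]\big(C_l-C_{i(\kappa)}\big)f_{\kappa l}\le\sum_{\kappa,l}\pi_\kappa\big(C_l-C_{i(\kappa)}\big)f_{\kappa l}.\tag{EC.6}$$

It remains to attain equality. Let $Z$ be uniform on $(0,1)$. Set $q_i=1$ exactly when $Z\le\nu_i$. Set $s_i=s_i^{\rm U}$ when $Z\le\beta_i$, and $s_i=s_i^{\rm L}$ otherwise. This distribution is feasible because $K=n+1$. Under it, $\chi_\kappa$ is the indicator of $Z\le\pi_\kappa$.

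Construct $f$ slot by slot. In slot $k\le n$, serve as much released and unfinished work as the allowance $x_k$ permits, in nonincreasing order of $\pi_\kappa$. Assign whatever is left to slot $n+1$.

For each value of $Z$, parcels with $\chi_\kappa=1$ have priority over all others. Hence $\sum_\kappa\chi_\kappa f_{\kappa k}=\min\{x_k,\ \bar w_k+q_ks_k\}$. So $\bar w$ satisfies (1), and both inequalities in (EC.6) are equalities. ∎

### EC.4.2. Proof of Lemma 4

For a vector $v$, let $P(v)=\sum_{r<r'}|v_r-v_{r'}|$. This function is convex and symmetric, and it is linear on nondecreasing vectors. With $(U,W)$ denoting concatenation,

$$2H(U,W)=P(U,W)-P(U)-P(W)+\sum_{k,l}(U_k-W_l).$$

On the stated domain, only $P(U,W)$ is nonlinear.

Batcher (1968) gives a network of $O((a+b)\log(a+b))$ comparators that merges two sorted lists of lengths $a$ and $b$. Following Goemans (2015), replace each comparator, with inputs $v,v'$ and outputs $v^-,v^\ast$, by

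$$v^-+v^\ast=v+v',\qquad v^\ast\ge v,\qquad v^\ast\ge v'.$$

Require the final output to be nondecreasing, so that its $P$-value is a linear expression.

At each relaxed comparator, the incoming vector is a convex combination of the outgoing vector and its copy with the two entries exchanged. Thus $P$ cannot decrease through the network, and the final expression is at least $P(U,W)$. Running the comparators exactly is feasible and attains $P(U,W)$. This gives the required polyhedron. ∎

### EC.4.3. Proof of Theorem 3

The term $\sum_{\kappa,l}\pi_\kappa C_{i(\kappa)}f_{\kappa l}$ is constant on the feasible set of (4). We therefore work with the arc costs $\pi_\kappa C_l$.

**Step 1: Complete bipartite pieces.** Take a balanced binary tree with leaves $1,\dots,n+1$ in order. Each internal node defines a piece $(I,J)$, where $I$ and $J$ are the leaves below its left and right child. Add the pieces $(\{i\},\{i\})$ for $i\in[n]$. Every arc $(\kappa,l)$ satisfies $i(\kappa)\in I$ and $l\in J$ for exactly one piece. The sum of $|I|+|J|$ over all pieces is $O(n\log n)$.

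For each piece, introduce supplies $u_\kappa\ge0$ for $i(\kappa)\in I$ and demands $v_l\ge0$ for $l\in J$, with equal totals. Across pieces, require the supplies of parcel $\kappa$ to sum to $h_\kappa$, and the demands of slot $l\le n$ to sum to at most $x_l$. Problem (4) then amounts to minimizing the sum of the optimal transportation costs of the pieces.

**Step 2: The cost of one piece.** Number its parcels $1,\dots,a$ so that $\pi_1\ge\dots\ge\pi_a$, and put $\pi_{a+1}=0$. Write $J=\{l_0,\dots,l_1\}$, and define

$$U_k=u_1+\dots+u_k,\qquad W_l=v_{l_0}+\dots+v_l.$$

Both sequences are nondecreasing. Expand

$$\pi_\kappa=\sum_{k\ge\kappa}(\pi_k-\pi_{k+1}),\qquad C_{l'}=C_{l_0}+\sum_{l_0\le l<l'}d_l.$$

The cost of a flow $f$ on the piece then equals

$$C_{l_0}\sum_k\pi_ku_k+\sum_{k=1}^a\sum_{l=l_0}^{l_1-1}(\pi_k-\pi_{k+1})\,d_l\sum_{\kappa\le k,\ l'>l}f_{\kappa l'}.$$

The innermost sum is at least $(U_k-W_l)^+$. Matching supplies to demands in their given orders, by the north-west corner rule, attains all these bounds at once. The optimal cost is therefore

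$$C_{l_0}\sum_k\pi_ku_k+\sum_{k=1}^a\sum_{l=l_0}^{l_1-1}(\pi_k-\pi_{k+1})\,d_l\,(U_k-W_l)^+.\tag{EC.7}$$

**Step 3: Removing the weights.** The numbers $L(\pi_k-\pi_{k+1})$ and $d_l$ are integers in $[0,L]$. Let $U^{(r)}$ be the subsequence of $U$ at the indices $k$ where binary digit $r$ of $L(\pi_k-\pi_{k+1})$ is one. Define $W^{(r')}$ in the same way from the digits of $d_l$, for $l_0\le l<l_1$. The double sum in (EC.7) equals

$$\frac1L\sum_{r,r'=0}^{\lfloor\log_2L\rfloor}2^{r+r'}H\big(U^{(r)},W^{(r')}\big),$$

where terms with an empty subsequence are zero.

All coefficients are positive and all subsequences are sorted. Lemma 4 therefore represents the cost of the piece with $O((|I|+|J|)\log n\log^2L)$ inequalities. Summing over the pieces, and adding the constraints $x\in X$ and the affine terms from Proposition 2, gives a tailored LP of size $O(n\log^2n\log^2L)$. ∎
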